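\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\N}{{\rm N}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Admissible and Minimax Predictive Densities\\ under the Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction of a $d$-variate normal observation from a sample of size $n$ under the squared $L^2$ Wasserstein distance.
For unknown mean and variance, we construct a generalized Bayesian predictive density that is admissible and dominates the best equivariant one, for all $d \geq 1$ and $n \geq 2$.
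The prior of Matsuda and Strawderman is shown never to give domination when $d \leq 4$.
For an unknown covariance matrix and $2 \leq d \leq 2n-4$, we improve on every multiple of the sample covariance by truncating its eigenvalues from below.
\end{abstract}

\section{Introduction}
Let $x^n=(x_1,\ldots,x_n)$ be a random sample from an unknown member $p$ of a parametric family on $\mathbb{R}^d$.
A predictive density $\hat{p}(y \mid x^n)$ estimates the law of a further draw $y$; we allow it to be degenerate.
Its risk under the $L^2$ Wasserstein loss is
\[
R(\hat{p}) = \E \left[ W_2(p,\hat{p}(\cdot \mid x^n))^2 \right],
\]
regarded as a function of the parameter.
One predictive density dominates another if its risk is nowhere larger and somewhere smaller, and it is admissible if nothing dominates it.
The Bayesian predictive density for a possibly improper prior is the minimizer of the posterior expected loss.
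When a scale $\sigma$ is unknown the risk is unbounded, so minimaxity will refer to $R/\sigma^2$.

For the Kullback--Leibler loss and normal models with $d \geq 3$, shrinkage priors improve on the best equivariant predictive density, whether the variance is known \citep{Komaki01,George06} or not \citep{Kato}.
\cite{Komaki07} obtained asymptotic improvements in location-scale families.
For the reverse Kullback--Leibler loss, \cite{MS12} obtained finite-sample domination in every dimension by letting the risks for the mean and for the variance compensate each other.

The Wasserstein loss was studied by \cite{Matsuda}.
They reduced the problem for location-scale families to joint estimation of $(\mu,\sigma)$ under quadratic loss.
For the model $\N_d(\mu,\sigma^2 I_d)$, their Theorem 4.3 gives a Bayesian predictive density that dominates the best equivariant one if
\begin{equation}
(m-2)(d-4) \geq 8, \label{old}
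\end{equation}
where $m$ is the residual degrees of freedom.
They state this with $m=n-1$.
A $d$-variate sample has $m=d(n-1)$, and we read their result with this more favorable value.
Their proof improves the estimators of $\mu$ and $\sigma$ one at a time, which no prior can do for $d \leq 2$, since the sample mean is then admissible.
Later, \cite{MS23} proved admissibility for a class of estimators of $\mu$ that contains theirs.
This does not settle admissibility of the predictive density, because admissibility need not survive the addition of losses.

\cite{Matsuda} also posed the case of an unknown covariance matrix as an open problem.
There, the Bayesian predictive density is a Wasserstein barycenter of the posterior \citep{Backhoff}, and the mean can be improved by shrinkage when $d \geq 3$ and $n$ is large enough \citep{Berger77}.
For the covariance itself, finite-sample improvements are classical under Stein's loss \citep{Dey,Sheena}, and \cite{Donoho} treated a loss close to the Wasserstein loss in spiked asymptotics.
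We know of no finite-sample domination result for it under the Wasserstein loss.

Our main result, Theorem \ref{th_main}, removes the restriction \eqref{old} and adds admissibility.
For every $d \geq 1$ and $n \geq 2$, an explicit prior yields a predictive density that is admissible, minimax, and strictly better than the best equivariant one at every parameter value.
A different prior is needed, since we show that \eqref{old} is necessary for the earlier one.
For an unknown covariance matrix, Theorem \ref{th_cov} gives an explicit eigenvalue truncation.
It improves on every multiple of the sample covariance when $2 \leq d \leq 2n-4$, and in particular when $n>d \geq 2$.

Section 2 collects the facts that we use.
Section 3 treats an unknown variance, Section 4 treats an unknown covariance matrix, and Section 5 lists the questions that remain.

\section{Preliminaries}
\subsection{Wasserstein distance}
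The quantity $W_2(p_1,p_2)^2$ is the infimum of $\E \| X_1-X_2 \|^2$ over all couplings of $X_1 \sim p_1$ and $X_2 \sim p_2$.
Put
\[
L(\Sigma,\hat{\Sigma}) = \tr \Sigma + \tr \hat{\Sigma} - 2 \, \tr (\Sigma^{1/2} \hat{\Sigma} \Sigma^{1/2})^{1/2}.
\]

\begin{lemma}[\cite{Gelbrich}]\label{lem_gel}
If $q$ has mean $\hat{\mu}$ and covariance $\hat{\Sigma}$, then
\[
W_2(\N_d(\mu,\Sigma),q)^2 \geq \| \hat{\mu}-\mu \|^2 + L(\Sigma,\hat{\Sigma}),
\]
with equality when $q$ is normal.
\end{lemma}

If $q$ has no second moment, the distance is infinite.
Moreover, $L(\sigma^2 I_d,\hat{\Sigma}) = \| \hat{\Sigma}^{1/2}-\sigma I_d \|_{\rm F}^2 \geq d(\hat{\sigma}-\sigma)^2$ for $\hat{\sigma} = d^{-1} \tr \hat{\Sigma}^{1/2}$.
This gives the following reduction.

\begin{lemma}[\cite{Matsuda}]\label{lem_red}
In the model $\N_d(\mu,\sigma^2 I_d)$, every predictive density can be replaced by some $\N_d(\hat{\mu},\hat{\sigma}^2 I_d)$ without increasing the loss at any parameter value.
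The loss of the latter is $\| \hat{\mu}-\mu \|^2 + d(\hat{\sigma}-\sigma)^2$, and the Bayesian predictive density uses the posterior means of $\mu$ and $\sigma$.
\end{lemma}

\subsection{Chi-square identities}
Write $\E_k$ for the expectation over $s \sim \chi^2_k$ with everything else held fixed, and let
\[
e_k = \E_k \sqrt{s} = \sqrt{2} \, \frac{\Gamma((k+1)/2)}{\Gamma(k/2)}, \qquad c_k = \frac{e_k}{k} = \frac{1}{e_{k+1}} = \E_{k+2} \, s^{-1/2}.
\]
The sequence $e_k$ is strictly increasing, and $k-1 \leq e_k^2 \leq k$.
For bounded $g$,
\begin{equation}
\E_k [s g] = k \E_{k+2} \, g, \qquad \E_k [\sqrt{s} g] = e_k \E_{k+1} \, g, \qquad 2 \E_k [s g'] = \E_k [(s-k) g], \label{chi}
\end{equation}
where in the last identity $g$ is smooth and $sg'$ is bounded.

\subsection{Shrinkage estimation of location and scale}
Let $x_1,\ldots,x_n \sim \N_d(\mu,\sigma^2 I_d)$ be independent, with $n \geq 2$.
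Put $\theta=\sqrt{n} \mu$, $\tau=\sigma^{-2}$ and $m=d(n-1)$, so that $m \geq d$.
The statistics
\[
x=\sqrt{n} \, \bar{x} \sim \N_d(\theta,\sigma^2 I_d), \qquad s=\sum_{i=1}^n \| x_i-\bar{x} \|^2 \sim \sigma^2 \chi^2_m
\]
are independent and sufficient.
Let $w=\| x \|^2/s$.
After multiplication by $n$, the loss in Lemma \ref{lem_red} becomes
\begin{equation}
\| \hat{\theta}-\theta \|^2 + (m+d) (\hat{\sigma}-\sigma)^2. \label{loss}
\end{equation}
The best equivariant predictive density is $\hat{p}_0=\N_d(\bar{x},c_m^2 s I_d)$.
It is minimax by the Hunt--Stein theorem for the location-scale group \citep{Kiefer}.

Let $h:(0,\infty) \to [0,1]$ be non-increasing, not identically zero, and zero on $[1,\infty)$.
Define the prior $\pi_h$ by
\[
\theta \mid \lambda,\tau \sim \N_d \left( 0,\frac{1-\lambda}{\lambda \tau} I_d \right), \qquad (\lambda,\tau) \sim \lambda^{-1} h(\lambda) \dd \lambda \dd \tau,
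\]
and let $\hat{p}_h$ be its Bayesian predictive density.
Given $(\lambda,\tau)$, we have $x \sim \N_d(0,(\lambda \tau)^{-1} I_d)$, and the conditional mean of $\theta$ given the data is $(1-\lambda)x$.
Hence the posterior density of $(\lambda,\tau)$ is proportional to
\begin{equation}
\lambda^{d/2-1} h(\lambda) \, \tau^{(m+d)/2} \exp \left( -\frac{\tau s (1+\lambda w)}{2} \right). \label{post}
\end{equation}
Writing $\E^*$ for the posterior expectation, $\hat{p}_h$ uses $\hat{\theta}=(1-\E^* \lambda)x$ and $\hat{\sigma}=\E^* \tau^{-1/2}$.

The prior of \cite{Matsuda} is given by $h_1=1_{(0,1)}$.
Their Lemmas 2.5 and 2.6 and Proposition 2.1, which rest on \cite{MS05} and \cite{Kubokawa94}, give the following.

\begin{lemma}[\cite{Matsuda}]\label{lem_old}
If \eqref{old} holds, then $\hat{p}_{h_1}$ dominates $\hat{p}_0$.
\end{lemma}

We will compare risks by means of the next formula.

\begin{lemma}\label{lem_risk}
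Let $\hat{p}$ be the plug-in density with $\hat{\theta}=(1-\psi(w))x$ and $\hat{\sigma}=c_m \sqrt{s} \, (1-\eta(w))$, where $\psi$ is smooth on $(0,\infty)$ and $\psi$, $w\psi'$ and $\eta$ are bounded.
Put $\kappa=(m+d) m c_m^2$ and
\begin{align*}
T_1(x) &= \E_m [ sw\psi^2 - 2d\psi - 4w\psi' ], \\
T_2(x) &= \kappa \left\{ \E_{m+2} \, \eta^2 - 2 \E_{m+2} \, \eta + 2 \E_{m+1} \, \eta \right\}.
\end{align*}
Then $n \sigma^{-2} \{ R(\hat{p})-R(\hat{p}_0) \} = \E [T_1(x)+T_2(x)]$, where $x \sim \N_d(\theta/\sigma,I_d)$.
\end{lemma}
\begin{proof}
By scale equivariance, take $\sigma=1$.
The first term of \eqref{loss} changes by $\psi^2 \| x \|^2 - 2 \psi \, x^{\top}(x-\theta)$.
The map $x \mapsto \psi x$ is Lipschitz with divergence $d\psi+2w\psi'$, so Stein's identity gives $T_1$.
The second term changes by $(m+d) \{ c_m^2 s (\eta^2-2\eta) + 2 c_m \sqrt{s} \, \eta \}$.
This gives $T_2$, by \eqref{chi} and $e_m=mc_m$.
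\end{proof}

\section{Normal model with unknown variance}
We first determine exactly when the earlier prior gives domination.

\begin{proposition}\label{prop_old}
The predictive density $\hat{p}_{h_1}$ dominates $\hat{p}_0$ if and only if \eqref{old} holds, that is, if and only if $d \geq 6$, or $d=5$ and $n \geq 3$.
\end{proposition}
\begin{proof}
In view of Lemma \ref{lem_old}, assume that \eqref{old} fails.
Let $A \sim \chi^2_{m+2}$ and $B \sim \chi^2_d$ be independent, and let $F_k$ be the distribution function of a ratio $\chi^2_d/\chi^2_k$ of independent variables.
By \eqref{post}, the posterior law of $(\tau s,\lambda \tau \| x \|^2)$ is that of $(A,B)$ given $B/A<w$.
So $\hat{p}_{h_1}$ has the form in Lemma \ref{lem_risk}, with
\[
\psi(w)=\frac{r(w)}{w}, \qquad r(w)=\E [B/A \mid B/A<w], \qquad \eta(w)=1-\frac{F_{m+1}(w)}{F_{m+2}(w)}.
\]
Here $0 \leq r \leq \min(w,d/m)$, and $r \to d/m$ as $w \to \infty$.
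Also $r'=(w-r)F_{m+2}'/F_{m+2}$ with $F_{m+2}' \propto w^{d/2-1}(1+w)^{-(m+d+2)/2}$.
Hence $0 \leq r' \leq d/2$, and $wr' \to 0$ as $w \to \infty$.
Thus $T_1$ is bounded, and dominated convergence gives, as $\| x \| \to \infty$,
\[
\| x \|^2 T_1(x) = \E_m [ s^2 r^2 - 2(d-2) s r - 4 s w r' ] \to \frac{d}{m} \{ 8-(m-2)(d-4) \} > 0.
\]

Since $0 \leq \eta \leq 1-F_{m+1}$, we have $T_2 \geq -2\kappa \E_{m+2}[1-F_{m+1}(w)]$.
This lower bound is $O(\| x \|^{-m-1})$, which is $o(\| x \|^{-2})$ if $m \geq 2$.
If $m=1$, then $d=1$, $\kappa=4/\pi$ and $1-F_2(w)=1-(1+1/w)^{-1/2} \leq 1/(2w)$.
In that case $\| x \|^2 T_2 \geq -12/\pi$, while the limit above is $5>12/\pi$.

In all cases $T_1+T_2$ is bounded, and it exceeds a positive multiple of $\| x \|^{-2}$ outside a ball.
The probability of that ball decays exponentially in $\| \theta \|^2/\sigma^2$.
Therefore $R(\hat{p}_{h_1})>R(\hat{p}_0)$ when $\| \theta \|/\sigma$ is large.
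\end{proof}

Admissibility, in contrast, holds throughout the family.
The proof uses the method of \cite{Blyth}, with squared cutoffs as in \cite{BH} and \cite{MS23}, and a symmetrization bound of the type found in \cite{Eaton}.

\begin{proposition}\label{prop_adm}
For all $d \geq 1$, $n \geq 2$ and $h$ as in Section 2.3, $\hat{p}_h$ is admissible among all predictive densities.
\end{proposition}
\begin{proof}
By Lemma \ref{lem_red} and \eqref{loss}, it suffices to show that the posterior mean $\delta$ of $(\theta,\sqrt{m+d} \, \sigma)$ is admissible under quadratic loss.

Let $\alpha=(\log \lambda,\log \tau)$, whose prior measure is $\tau h(\lambda) \dd \alpha$, and put $k_j=(1-\| \alpha \|/j)_+$.
For large $j$, the prior $k_j^2 \pi_h$ has finite positive mass.
Let $\delta_j$ be its Bayes estimator.
Let $M$ and $M_j=M \, \E^* k_j^2$ be the marginal densities of $x^n$ under $\pi_h$ and $k_j^2 \pi_h$.
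Then $M_j \uparrow M$ and $\delta_j \to \delta$ pointwise.
We claim that
\begin{equation}
\Delta_j = \int \| \delta_j-\delta \|^2 M_j \dd x^n \quad \text{is bounded in } j. \label{claim}
\end{equation}

Put $Z=(-\lambda x,\sqrt{(m+d)/\tau})$, and use primes for a second, independent draw from the posterior.
Then
\[
(\delta_j-\delta) \, \E^* k_j^2 = \E^*[Z k_j^2]-\E^* Z \; \E^* k_j^2 = \frac{1}{2} \E^* [ (Z-Z')(k_j-k_j')(k_j+k_j') ].
\]
By the Cauchy--Schwarz inequality,
\[
\| \delta_j-\delta \|^2 \, \E^* k_j^2 \leq \E^* [ \| Z-Z' \|^2 (k_j-k_j')^2 ].
\]
The function $k_j$ is $j^{-1}$-Lipschitz and vanishes for $\| \alpha \| \geq j$.
Symmetry of the two draws and Fubini's theorem therefore give
\begin{equation}
\Delta_j \leq \frac{2}{j^2} \int_{\| \alpha \| \leq j} \E \left[ \tau \| Z-Z' \|^2 \| \alpha-\alpha' \|^2 \mid \alpha \right] h(\lambda) \dd \alpha, \label{energy}
\end{equation}
where the data are drawn given $\alpha$, and $\alpha'$ is drawn given the data.
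The disc has area $\pi j^2$, so \eqref{claim} follows if the conditional expectation is bounded in $\alpha$.

Set $u=\tau s$ and $t=\lambda(1+w)$, and likewise $u'$ and $t'$.
We have $\tau \| Z \|^2 \leq ut+m+d$, $\tau/\tau'=u/u'$ and $\lambda/\lambda'=t/t'$.
So the variable inside the expectation in \eqref{energy} is at most
\begin{equation}
4 \left\{ ut+m+d+\frac{u}{u'}(u't'+m+d) \right\} \left\{ \log^2 u+\log^2 t+\log^2 u'+\log^2 t' \right\}. \label{mom}
\end{equation}
Given $\alpha$, the variables $u \sim \chi^2_m$ and $b=\lambda \tau \| x \|^2 \sim \chi^2_d$ are independent, and $b/u \leq t \leq 1+b/u$.
Given the data, put $z=w/(1+w)$.
By \eqref{post}, the density of $(u',t')$ at a point $(u,t)$ is proportional to
\[
t^{d/2-1} h((1-z)t) \, u^{(m+d)/2} e^{-u(1+zt)/2}.
\]
This is at least $t^{d/2-1} h(t) u^{(m+d)/2} e^{-u(1+t)/2}$, so its integral is bounded away from zero.
On its support $(1-z)t<1$, and hence $1+zt \geq \max(1,t) \geq (1+t)/2$.
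The normalized density is thus at most $C t^{d/2-1} u^{(m+d)/2} e^{-u(1+t)/4}$, with $C$ independent of the data.

Up to a constant, the last function is the density under which $u'/2 \sim \chi^2_{m+2}$ and $u't'/2 \sim \chi^2_d$ independently.
The only negative power in \eqref{mom} is $1/u'$, and $\E_{m+2}[s^{-1}(1+\log^2 s)]<\infty$ because $m \geq 1$.
So the expectation of \eqref{mom} is bounded in $\alpha$, which proves \eqref{claim}.

Now suppose that the risk of $\delta+g$ is nowhere larger than that of $\delta$.
Under $k_j^2 \pi_h$ the Bayes risk of $\delta_j$ is finite, and by \eqref{claim} so is that of $\delta$.
Comparing Bayes risks gives $\int \| \delta+g-\delta_j \|^2 M_j \dd x^n \leq \Delta_j$, that is,
\begin{equation}
\int \| g \|^2 M_j \dd x^n \leq 2 \int g^{\top} (\delta_j-\delta) M_j \dd x^n. \label{blyth}
\end{equation}
The left side is therefore at most $4\Delta_j$, so $g \in L^2(M)$ by monotone convergence.
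The functions $(\delta_j-\delta)M_j/M$ are bounded in $L^2(M)$ and tend to zero pointwise, hence also weakly.
Letting $j \to \infty$ in \eqref{blyth} shows that $g=0$ almost everywhere.
\end{proof}

It remains to find an $h$ that gives domination.
We take
\begin{equation}
h_*(\lambda) = \left( 1-\frac{\lambda}{\gamma} \right)_+^{m/2}, \qquad \gamma=\frac{d}{d+2}. \label{hstar}
\end{equation}
Factors of this type, with exponent $m/2-1$, and the associated change of variables were used by \cite{MS05,MS12} to obtain closed-form estimators of $\theta$ and $\sigma^2$; see also \cite{Maruyama26}.
Here the posterior mean of $\sigma$ is not elementary in general, so we work with the following representation.

Let $A \sim \chi^2_{m+2}$ and $B \sim \chi^2_d$ be independent.
For $v \in (0,1]$, put $Y=A+vB$ and
\[
P(v) = \E \left[ \frac{vB}{Y} \right], \qquad Q(v) = 1-\frac{\E [Y^{-1/2}]}{c_m}.
\]

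\begin{proposition}\label{prop_form}
The Bayesian predictive density $\hat{p}_{h_*}$ is $\N_d(\hat{\mu},\hat{\sigma}^2 I_d)$ with
\[
\hat{\mu} = (1-\gamma P(v)) \, \bar{x}, \qquad \hat{\sigma} = c_m \sqrt{s} \, (1-Q(v)), \qquad v=\frac{s}{s+\gamma n \| \bar{x} \|^2}.
\]
\end{proposition}
\begin{proof}
In \eqref{post}, substitute $A=\tau s(1-\lambda/\gamma)$ and $B=\tau s \lambda/(\gamma v)$.
This maps $(0,\gamma) \times (0,\infty)$ bijectively onto $(0,\infty)^2$.
We have $A+B=\tau s(1+\lambda w)$, and $\dd A \dd B$ is proportional to $\tau \dd \lambda \dd \tau$.
The posterior density of $(A,B)$ is therefore proportional to $A^{m/2} B^{d/2-1} e^{-(A+B)/2}$.
Finally, $\tau s=Y$ and $\lambda=\gamma vB/Y$.
\end{proof}

Let $\D f=v(1-v)f'(v)$.
For fixed $x$, this is the operator $s \, \partial/\partial s$.
The next lemma allows us to bound the whole risk difference by a linear functional of $P$.

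\begin{lemma}\label{lem_key}
Let $G=m+d$ if $m \geq 2$, and $G=9/5$ if $m=1$.
For $v \in (0,1]$,
\begin{align}
m(1-v)P^2/v &\leq d \, \D P, \label{i1} \\
\kappa Q^2 &\leq d \gamma \, (P-\D P), \label{i2} \\
2 \kappa Q' &\geq G P'. \label{i3}
\end{align}
\end{lemma}
\begin{proof}
Differentiation gives $P'=\E[AB Y^{-2}]$ and $2c_m Q'=\E[B Y^{-3/2}]$.

\emph{Proof of \eqref{i1}.}
By the Cauchy--Schwarz inequality,
\[
(P/v)^2=(\E[B/Y])^2 \leq \E[B/A] \; \E[ABY^{-2}] = (d/m) P'.
\]

\emph{Proof of \eqref{i2}.}
Put $f_{\xi}(v)=1-(1+\xi v)^{-d/2}$.
Taking expectations in
\[
Y^{-1/2}=\frac{1}{\sqrt{2\pi}} \int_0^{\infty} \xi^{-1/2} e^{-\xi Y/2} \dd \xi, \qquad \frac{A}{Y}=\frac{1}{2} \int_0^{\infty} A e^{-\xi Y/2} \dd \xi,
\]
and subtracting from the values at $v=0$, we get
\[
c_m Q = \frac{1}{\sqrt{2\pi}} \int_0^{\infty} \frac{f_{\xi} \dd \xi}{\xi^{1/2} (1+\xi)^{(m+2)/2}}, \qquad P = \frac{m+2}{2} \int_0^{\infty} \frac{f_{\xi} \dd \xi}{(1+\xi)^{(m+4)/2}}.
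\]
Suppose that a positive function $\zeta$ satisfies
\begin{equation}
f_{\xi}^2 \leq \zeta(\xi) \, (f_{\xi}-\D f_{\xi}). \label{zeta}
\end{equation}
Then the Cauchy--Schwarz inequality gives
\begin{equation}
\kappa Q^2 \leq \frac{(m+d) m J}{\pi (m+2)} \, (P-\D P), \qquad J=\int_0^{\infty} \frac{\zeta(\xi) \dd \xi}{\xi (1+\xi)^{m/2}}. \label{cs}
\end{equation}
We now find $\zeta$.
Write $\phi_b(v)=bv/(1+bv)$.

Let $d \geq 2$.
Bernoulli's inequality gives $f_{\xi} \leq (d/2) \phi_{\xi}$.
It also gives $(1+\xi v)^{d/2}-1 \geq d\xi v/2$, which is the same as $v f_{\xi}' \leq f_{\xi}/(1+\xi v)$.
Therefore
\[
f_{\xi}-\D f_{\xi} \geq f_{\xi} \left( 1-\frac{1-v}{1+\xi v} \right) = \frac{1+\xi}{\xi} f_{\xi} \phi_{\xi} \geq \frac{2(1+\xi)}{d \xi} f_{\xi}^2.
\]
So \eqref{zeta} holds with $\zeta=(d/2)\xi/(1+\xi)$, and $J=d/m$.
Since $m \geq d \geq 2$, we have $(m+d)/(m+2) \leq 2d/(d+2)$.
The constant in \eqref{cs} is thus at most $2d\gamma/\pi<d\gamma$.

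Let $d=1$.
Then $f_{\xi}=\E \, \phi_{\xi U}$ with $U \sim {\rm Beta}(1/2,1/2)$, and direct calculation shows that $\phi_b^2=\phi_b(1)(\phi_b-\D \phi_b)$.
By the Cauchy--Schwarz inequality, \eqref{zeta} holds with $\zeta(\xi)=f_{\xi}(1)$.
Substituting $y=(1+\xi)^{-1/2}$,
\[
J = 2 \int_0^1 \frac{y^{m-1}}{1+y} \dd y \leq 2 \int_0^1 y^{m-1} \left( 1-\frac{y}{2} \right) \dd y = \frac{m+2}{m(m+1)}.
\]
The constant in \eqref{cs} is at most $1/\pi<1/3=d\gamma$.

\emph{Proof of \eqref{i3}.}
Let $\tilde{\E}$ be the expectation under the law of $(A,B)$ reweighted in proportion to $BY^{-3/2}$.
Then
\[
\frac{2\kappa Q'}{P'} = \frac{(m+d) \, e_m}{\tilde{\E}[A Y^{-1/2}]}.
\]
Put $\beta=\tilde{\E}[A/Y] \in (0,1)$.
The last identity in \eqref{chi}, applied to $A \mapsto (A+vB)^{-3/2}$, gives $\tilde{\E} A=m+2-3\beta$.
By the Cauchy--Schwarz inequality,
\[
(\tilde{\E}[AY^{-1/2}])^2 \leq \beta (m+2-3\beta).
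\]
For $m \geq 4$, the right side is increasing in $\beta \in (0,1)$, so it is at most $m-1 \leq e_m^2$.
For every $m$ it is at most $(m+2)^2/12$.
This equals $25/12<8/\pi=e_3^2$ for $m=3$, and $4/3<\pi/2=e_2^2$ for $m=2$.
For $m=1$ we have $d=1$ and $e_1^2=2/\pi$, so $2\kappa Q'/P' \geq 2\sqrt{8/(3\pi)}>9/5$.
\end{proof}

\begin{theorem}\label{th_main}
For every $d \geq 1$ and $n \geq 2$, the Bayesian predictive density $\hat{p}_{h_*}$ defined by \eqref{hstar} satisfies
\[
R(\hat{p}_{h_*}) < R(\hat{p}_0) \quad \text{for all } (\mu,\sigma).
\]
It is minimax, and it is admissible among all predictive densities.
\end{theorem}
\begin{proof}
Admissibility is Proposition \ref{prop_adm}, and minimaxity follows from the displayed inequality.
To prove the inequality, apply Lemma \ref{lem_risk} with $\psi=\gamma P(v)$, $\eta=Q(v)$ and $v=1/(1+\gamma w)$.
Its assumptions hold because $w\psi'=-\gamma \D P$ and $0 \leq vP' \leq 1/4$.
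It suffices to show that $T_1(x)+T_2(x)<0$ for each fixed $x \neq 0$.

Write $p_k=\E_k P$.
By \eqref{chi} and \eqref{i1},
\begin{align*}
T_1 &= \gamma \left\{ m \E_{m+2}[(1-v)P^2/v] - 2d p_m + 4 \E_m \D P \right\} \\
&\leq \gamma \left\{ d \, \E_{m+2} \D P - 2d p_m + 2m (p_{m+2}-p_m) \right\}.
\end{align*}
By \eqref{i3}, $2\kappa Q-GP$ is non-decreasing in $s$, so its mean under $\chi^2_{m+2}$ is at least its mean under $\chi^2_{m+1}$.
Together with \eqref{i2}, this gives
\[
T_2 \leq d\gamma \, (p_{m+2}-\E_{m+2} \D P) - G (p_{m+2}-p_{m+1}).
\]
The terms in $\D P$ cancel, and
\begin{equation}
T_1+T_2 \leq \gamma \left\{ -d p_m + (2m+d)(p_{m+2}-p_m) \right\} - G(p_{m+2}-p_{m+1}). \label{lin}
\end{equation}

With $b=\gamma \| x \|^2 A/(A+B)$, we have
\[
\frac{vB}{Y} = \frac{B}{A+B} \cdot \frac{s}{s+b} = \frac{B}{A+B} \int_0^{\infty} (1-e^{-us}) \, b e^{-bu} \dd u.
\]
Also $\E_k e^{-us}=y^k$ with $y=(1+2u)^{-1/2}$.
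Hence there is a nonzero finite measure $\nu$ on $(0,1)$, not depending on $k$, such that $p_k=\int (1-y^k) \, \nu({\rm d} y)$.
Insert this into \eqref{lin} and use $1-y^m \geq m y^{m-1}(1-y)$.
We obtain
\[
T_1+T_2 \leq -\gamma \int y^{m-1} (1-y) \, q(y) \, \nu({\rm d} y), \qquad q(y)=dm-(2m+d)y+Hy^2,
\]
where $H=G/\gamma-2m-d$.
It remains to check that $q>0$ on $(0,1)$.

If $d \geq 2$, then $H=2-m+2m/d \leq 2$ and $2m+d \geq 6$, so $q$ is strictly decreasing on $[0,1]$.
Since $m \geq d$,
\[
q(1)=(d-2) \left( \frac{m(d-1)}{d}-1 \right) \geq 0.
\]
If $d=1$ and $m \geq 2$, then $H=m+2$, and the discriminant of $q$ is $1-4m<0$.
If $d=m=1$, then $H=12/5$, and the discriminant is $9-48/5<0$.
\end{proof}

When \eqref{old} holds, Proposition \ref{prop_adm} shows that $\hat{p}_{h_1}$ is also admissible and minimax, so neither $\hat{p}_{h_1}$ nor $\hat{p}_{h_*}$ dominates the other.
When \eqref{old} fails, the proof of Proposition \ref{prop_old} shows that $\hat{p}_{h_1}$ is not minimax.

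\section{Normal model with unknown covariance matrix}
Now let $x_1,\ldots,x_n \sim \N_d(\mu,\Sigma)$ be independent, where $\Sigma$ is any positive definite matrix, and put $S=\sum_i (x_i-\bar{x})(x_i-\bar{x})^{\top}$.
By Lemma \ref{lem_gel}, it is enough to consider normal predictive densities.
We improve the term $L(\Sigma,\hat{\Sigma})$ of the loss, so the result can be combined with any estimator of $\mu$.

Let $r=\min(d,n-1)$.
Let $\ell_1>\cdots>\ell_r>0$ be the nonzero eigenvalues of $S$, and $o_1,\ldots,o_r$ the unit eigenvectors, with signs chosen at random.
Put $\omega_i=o_i^{\top} \Sigma^{-1} o_i$.
With respect to Lebesgue measure for $\ell$ and the uniform measure on orthonormal frames, the joint density is proportional to
\begin{equation}
\prod_{i=1}^r \ell_i^{(|d-n+1|-1)/2} \prod_{i<j} (\ell_i-\ell_j) \, \exp \left( -\frac{1}{2} \sum_{i=1}^r \ell_i \omega_i \right); \label{wish}
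\end{equation}
see \citet[Section 3.2]{Muirhead} for $n>d$ and \cite{Uhlig} for $n \leq d$.
Define
\[
t_i=\sum_{j=i}^r \ell_j, \qquad k_i=(d-i+1)(n-i), \qquad \rho_i=c_{k_i} \sqrt{t_i}.
\]
Here $t_i$ is the residual sum of squares after $i-1$ principal components are removed, and $k_i$ is its nominal degrees of freedom.

The first lemma is deterministic.
It removes the matrix square root from the loss.

\begin{lemma}\label{lem_det}
Let $o_1,\ldots,o_d$ be any orthonormal basis, $\omega_i=o_i^{\top} \Sigma^{-1} o_i$, and $u_i,g_i \geq 0$.
Then
\[
L \Big( \Sigma,\sum_i (u_i+g_i)^2 o_i o_i^{\top} \Big) - L \Big( \Sigma,\sum_i u_i^2 o_i o_i^{\top} \Big) \leq \sum_i g_i \left( 2u_i+g_i-2\omega_i^{-1/2} \right).
\]
\end{lemma}
\begin{proof}
Work in the given basis, and assume by continuity that all $u_i>0$.
Put $U={\rm diag}(u_i)$ and $\tilde{U}={\rm diag}(u_i+g_i)$.
We have
\[
L(\Sigma,U^2)=\tr \Sigma+\tr U^2-2 \| \Sigma^{1/2} U \|_*,
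\]
where the nuclear norm $\| X \|_*$ is the maximum of $\tr (V^{\top} X)$ over orthogonal $V$.
Take the polar decomposition $\Sigma^{1/2} U=VM$, with $M$ positive definite, and put $K=V^{\top} \Sigma^{1/2}=MU^{-1}$.
Then
\[
\| \Sigma^{1/2} \tilde{U} \|_* \geq \tr (K \tilde{U}) = \| \Sigma^{1/2} U \|_* + \sum_i g_i K_{ii}.
\]
Now $K_{ii}>0$ and $K_{ii} (K^{-1})_{ii}=M_{ii} (M^{-1})_{ii} \geq 1$.
The $i$th row of $K^{-1}=\Sigma^{-1/2} V$ has length $\omega_i^{1/2}$, so $(K^{-1})_{ii} \leq \omega_i^{1/2}$.
Hence $K_{ii} \geq \omega_i^{-1/2}$, and the inequality follows.
\end{proof}

The second lemma combines the exchange argument of \cite{Sheena} with conditioning in the manner of \cite{Stein64}.

\begin{lemma}\label{lem_stoch}
Let $i \leq r$, and let $\phi$ be a bounded non-negative function of $(\ell_i/t_i,\ldots,\ell_r/t_i)$.
Then
\[
\E \left[ \phi \sqrt{t_i} \, (\omega_i^{-1/2}-\rho_i) \right] \geq 0.
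\]
\end{lemma}
\begin{proof}
Let $j>i$.
Exchanging $o_i$ and $o_j$ preserves the uniform measure on frames, and
\[
(\omega_i^{-1/2}-\omega_j^{-1/2}) \left( e^{-(\ell_i \omega_i+\ell_j \omega_j)/2}-e^{-(\ell_i \omega_j+\ell_j \omega_i)/2} \right) \geq 0.
\]
By \eqref{wish}, it follows that $\E[\omega_i^{-1/2} \mid \ell] \geq \E[\omega_j^{-1/2} \mid \ell]$.
Average over $j \geq i$ with weights $\ell_j/t_i$ and apply Jensen's inequality to get
\begin{equation}
\E[\omega_i^{-1/2} \mid \ell] \geq \E[\bar{\omega}^{-1/2} \mid \ell], \qquad \bar{\omega}=\sum_{j \geq i} \frac{\ell_j}{t_i} \, \omega_j. \label{swap}
\end{equation}

Let $\mathcal{F}$ be generated by the frame, by $\ell_1,\ldots,\ell_{i-1}$, and by the ratios $\ell_j/t_i$ for $j \geq i$.
Both $\phi$ and $\bar{\omega}$ are $\mathcal{F}$-measurable.
Put $b=r-i+1$.
Including the Jacobian $t_i^{b-1}$, the power of $t_i$ in \eqref{wish} is
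\[
\frac{b(|d-n+1|-1)}{2}+\frac{b(b-1)}{2}+b-1=\frac{k_i}{2}-1.
\]
The other factors that involve $t_i$ are $e^{-\bar{\omega} t_i/2}$ and $\prod_{j<i \leq j'} (\ell_j-\ell_{j'})_+$, and the latter is non-increasing in $t_i$.
So, given $\mathcal{F}$, the density of $s=\bar{\omega} t_i$ is the $\chi^2_{k_i}$ density times a bounded non-increasing function $f(s)$.
By \eqref{chi} and Chebyshev's covariance inequality,
\[
\frac{\E[s \mid \mathcal{F}]}{\E[\sqrt{s} \mid \mathcal{F}]} = \frac{\E_{k_i+1}[\sqrt{s} f]}{\E_{k_i+1} f} \leq e_{k_i+1}=\frac{1}{c_{k_i}}.
\]
Equivalently, $\E[\sqrt{t_i} \, (\bar{\omega}^{-1/2}-\rho_i) \mid \mathcal{F}] \geq 0$.
Multiply by $\phi$ and take expectations.
Since $\phi \sqrt{t_i}$ is a non-negative function of $\ell$, \eqref{swap} completes the proof.
\end{proof}

\begin{theorem}\label{th_cov}
Let $d \geq 1$ and $n \geq 2$.
For constants $a_1,\ldots,a_r \geq 0$, put
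\[
\hat{\Sigma}=\sum_{i=1}^r a_i^2 \ell_i \, o_i o_i^{\top}, \qquad \hat{\Sigma}^+=\sum_{i=1}^r \max (a_i^2 \ell_i,\rho_i^2) \, o_i o_i^{\top}.
\]
Then, for every estimator $\hat{\mu}$ and all $(\mu,\Sigma)$,
\begin{equation}
R(\N_d(\hat{\mu},\hat{\Sigma}^+)) \leq R(\N_d(\hat{\mu},\hat{\Sigma})) - \E \sum_{i=1}^r \left( \rho_i-a_i \sqrt{\ell_i} \right)_+^2. \label{gain}
\end{equation}
\end{theorem}
\begin{proof}
Complete the frame to an orthonormal basis.
Apply Lemma \ref{lem_det} with $u_i=a_i \sqrt{\ell_i}$ and $g_i=(\rho_i-u_i)_+$ for $i \leq r$, and $u_i=g_i=0$ for $i>r$.
Since $u_i=\rho_i-g_i$ whenever $g_i>0$,
\[
L(\Sigma,\hat{\Sigma}^+)-L(\Sigma,\hat{\Sigma}) \leq -\sum_{i=1}^r g_i^2 - 2 \sum_{i=1}^r g_i (\omega_i^{-1/2}-\rho_i).
\]
We have $g_i=\sqrt{t_i} \, (c_{k_i}-a_i \sqrt{\ell_i/t_i})_+$.
By Lemma \ref{lem_stoch}, each term of the last sum has non-negative expectation.
\end{proof}

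\begin{corollary}\label{cor_cov}
Let $2 \leq d \leq 2n-4$ and $a \geq 0$, and let $\hat{\mu}$ have finite quadratic risk.
Define $\hat{\Sigma}^+$ with $a_i=\min(a,c_{n-1})$ for all $i$.
Then
\[
R(\N_d(\hat{\mu},\hat{\Sigma}^+)) < R(\N_d(\hat{\mu},a^2 S)) \quad \text{for all } (\mu,\Sigma).
\]
In particular, if $n>d \geq 2$, every affine equivariant predictive density based on $(\bar{x},S)$ is dominated by some $\N_d(\bar{x},\hat{\Sigma}^+)$.
\end{corollary}
\begin{proof}
Write $S=\Sigma^{1/2} ZZ^{\top} \Sigma^{1/2}$, where $Z$ is a $d \times (n-1)$ standard normal matrix.
Then
\[
\E \, L(\Sigma,a^2 S) = (1+(n-1)a^2) \, \tr \Sigma - 2a \, \E \| \Sigma Z \|_*.
\]
The spectral decomposition of $\Sigma$ and the triangle inequality give $\E \| \Sigma Z \|_* \leq e_{n-1} \tr \Sigma$.
Hence the risk is increasing in $a \geq c_{n-1}$, and we may assume that $a \leq c_{n-1}$.
The condition on $d$ says that $k_r=|d-n+1|+1<n-1$, so $c_{k_r}>a$.
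The term $i=r$ in \eqref{gain} is then $(c_{k_r}-a)^2 \, \E \ell_r>0$.

For the last statement, note that an affine equivariant predictive density is orthogonally invariant at $(\bar{x},S)=(0,I_d)$.
If its risk is finite, it therefore has mean $\bar{x}$ and covariance $a^2 S$ for some $a \geq 0$.
By Lemma \ref{lem_gel}, its risk is at least that of $\N_d(\bar{x},a^2 S)$.
\end{proof}

The gain in \eqref{gain} can be of the same order as the risk.
Take $\Sigma=I_d$, $\hat{\mu}=\bar{x}$ and $a_i^2=1/(n-1)$, and let $d/n \to y \in (0,1)$.
Then $\ell_d/n$ tends to $(1-\sqrt{y})^2$, and a positive limiting fraction of the $\ell_i/n$ lie below any larger level \citep{Bai}.
For $i \geq d/2$, we have $\rho_i^2 \geq \ell_d/(n-d/2+1)$, which tends to $(1-\sqrt{y})^2/(1-y/2)$.
So the gain is eventually at least a positive multiple of $d$, while the risk of $\N_d(\bar{x},S/(n-1))$ is at most $3d$.

\section{Conclusion}
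For the normal model with unknown mean and variance, we obtained an admissible and minimax Bayesian predictive density under the $L^2$ Wasserstein loss, in every dimension and for every sample size $n \geq 2$.
We also found the exact range in which the earlier prior gives domination.
For an unknown covariance matrix, we gave an explicit improvement on all multiples of the sample covariance when $2 \leq d \leq 2n-4$.

The second result answers only part of the question of \cite{Matsuda} on unknown covariance matrices.
We do not claim that $\hat{\Sigma}^+$ is Bayes or admissible, and it would be of interest to find a prior whose posterior barycenter achieves the same domination.
Corollary \ref{cor_cov} does not cover $d>2n-4$.
Non-normal elliptical samples and the losses $W_p$ with $p \neq 2$ are not treated here.

\end{document}
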